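# The Worst-Case Risk of Focused Weighted-Average Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** The focused weighted-average least squares (FWALS) estimator tunes many weights on a noisy estimate of the risk of one scalar. We ask how much worse than full-model least squares it can be. Under homoskedasticity, its worst-case relative risk over all designs, signals and numbers of auxiliary regressors lies between two explicit constants, numerically 1.508 and 1.516. We also find the exact minimum coverage of intervals built from the estimator and the full-model standard error. Under heteroskedasticity with condition number $\kappa$, the worst-case relative risk is unbounded and asymptotic to $(\kappa/(3\pi^2))^{1/4}$. One linear constraint, which never excludes the optimal weights, restores the homoskedastic guarantees. The guarantees hold for focused averaging over any collection of sub-models that contains the full model.

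## 1 Introduction

A researcher who is unsure which controls belong in a regression can average over specifications. When a single parameter is of interest, it is natural to choose the weights by minimizing an estimate of that parameter's asymptotic mean squared error (AMSE). This idea goes back to the focused information criterion (FIC) of Claeskens and Hjort (2003) and to Hjort and Claeskens (2003). It was developed by Liu (2015), Charkhi et al. (2016) and DiTraglia (2016), among others.

Yin (2026) combines the idea with the semi-orthogonalization of Magnus et al. (2010). The resulting FWALS estimator has one weight for each of the $k_2$ auxiliary regressors. Yin derives its limiting distribution and reports stable risk in simulations. However, the estimated AMSE remains random in the limit, and it is minimized over the convex hull of $2^{k_2}$ models. One might expect overfitting that worsens with $k_2$. How large can the risk of FWALS be, relative to the full model?

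Two strands of the literature bear on this question. The first concerns the fit of the whole regression. Hansen (2014) shows that averaging nested models dominates the full model when regressors enter in groups of at least four. That Stein effect is unavailable for a scalar focus. Leung and Barron (2006) and Bellec (2018) prove oracle inequalities for other weighting rules, with remainders that grow with the logarithm of the number of models.

The second strand combines one unbiased and one possibly biased estimator. It includes Bickel (1984), Magnus (2002), de Chaisemartin and D'Haultfœuille (2020) and Armstrong et al. (2025). Closest to our question, Oberst et al. (2022) bound the worst-case relative risk of a plug-in combination of two estimators. For $k_2=1$, FWALS reduces to the nonnegative garrote of Breiman (1995), whose risk was studied by Gao (1998). We know of no corresponding analysis of focused plug-in weights over arbitrarily many models.

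Our contribution has two parts. First, we show that additional models have almost no effect on the worst case of focused averaging. Under homoskedasticity, a single auxiliary regressor already gives the minimum coverage, and two give the maximum risk to within one percent. Focused model selection has a strictly larger worst-case risk. Second, we show that no finite risk bound holds over all the error covariances allowed by Yin (2026). We find the exact rate and constant of divergence, and we remove the divergence with one constraint. The main tool is a change of variables that turns the weight problem into a differential inequality for one convex function.

Section 2 sets out the model, and Section 3 develops the change of variables. Section 4 contains the results on risk and coverage. Section 5 evaluates the constants, and Section 6 concludes. Proofs are in Appendix A.

## 2 Model Specification

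Consider the regression
$$
y=X_1\beta_1+X_2\beta_2+\epsilon ,
$$
with $N$ observations, $k_1$ core regressors and $k_2$ auxiliary regressors. Write $X=[X_1\;X_2]$. The focused parameter $\mu(\beta_1)$ is continuously differentiable, with gradient $D_{\beta_1}\neq0$.

**Assumption 1.** $\beta_2=\delta/\sqrt N$.

**Assumption 2.** $X^\top X/N\to_p Q$, where $Q$ is positive definite.

**Assumption 3.** $X^\top\epsilon/\sqrt N\to_d R\sim \mathrm N(0,\Omega)$, where $\Omega$ is positive definite and consistently estimated.

Sub-model $m$ regresses $y$ on $X_1$ and $X_2F_m$, where $F_m$ has full column rank and may be replaced by a consistent estimate. We allow any finite collection of sub-models that contains the full model.

In Liu (2015), $F_m$ is a selection matrix. In FWALS, it is a selection matrix premultiplied by the semi-orthogonalizing matrix $C$. Letting the FWALS weights range over $[0,1]^{k_2}$ is the same as taking all convex combinations of these $2^{k_2}$ sub-models.

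Let $P_m$ be the orthogonal projection onto the range of $Q^{1/2}\operatorname{diag}(I_{k_1},F_m)$, and put
$$
\ell=Q^{-1/2}\begin{bmatrix}D_{\beta_1}\\0\end{bmatrix},\qquad
\eta=Q^{1/2}\begin{bmatrix}0\\ \delta\end{bmatrix},\qquad
\xi=Q^{-1/2}R,\qquad Y=\eta+\xi .
$$
Then $\ell^\top\eta=0$, and $\xi$ has covariance $\Sigma=Q^{-1/2}\Omega Q^{-1/2}$. We measure $\mu$ in units of the full-model standard deviation, so that $\ell^\top\Sigma\ell=1$ and $G=\ell^\top\xi$ is standard normal. The least squares formula and the delta method give
$$
\sqrt N(\hat\mu_m-\mu)\to_d\ell^\top P_mY=G-c_m^\top Y,\qquad c_m=(I-P_m)\ell .
$$

Fixed weights therefore correspond to a point $c$ of the polytope $\mathcal C=\operatorname{conv}\{c_m\}$, and the full model corresponds to $c=0$. Since each $c_m$ is a projection of $\ell$,
$$
\|c-\ell/2\|\le\|\ell\|/2,\qquad 0\le c^\top\ell\le\|\ell\|^2\qquad(c\in\mathcal C). \tag{1}
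$$

The AMSE at $c$ is $(c^\top\eta)^2+(\ell-c)^\top\Sigma(\ell-c)$. The plug-in criterion replaces the first term by its unbiased estimate $(c^\top Y)^2-c^\top\Sigma c$. The quadratic variance terms cancel, which leaves
$$
1+(c^\top Y)^2-2s(c),\qquad s(c)=c^\top\Sigma\ell. \tag{2}
$$
The focused averaging estimator minimizes (2) over $\mathcal C$.

**Remark 1.** For FWALS, (2) is the unbiased plug-in estimate of the second moment of the limit in Theorem 2 of Yin (2026). We start from that limit because the expanded AMSE formula there contains misprints, including the sign of its last cross term.

## 3 Planar Form of the Averaging Estimator

Write $c^\top Y=a(c)+s(c)G$. The Gaussian process $a(\cdot)$ is uncorrelated with $G$, and hence independent of it. The polygon
$$
\mathcal A=\{(a(c),s(c)):c\in\mathcal C\}\subset\mathbb R^2
$$
is therefore independent of $G$. It contains the origin. Conditionally on $\mathcal A$, the problem has one random input, however many models are averaged.

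For the rest of this section, fix a compact convex polygon $\mathcal A$, possibly degenerate, that contains the origin and lies in $\{s\le\bar s\}$, where $\bar s>0$. Let $b(g)=b_{\mathcal A}(g)$ be the value of $a+sg$ at a minimizer of
$$
(a+sg)^2-2s,\qquad (a,s)\in\mathcal A .
$$

**Lemma 1.** *The value $b(g)$ is unique and is continuous in $(\mathcal A,g)$, with the Hausdorff metric on polygons. For all $g$ and all $g_1<g_2$:*

*(i) $b(g)^2\le\bar s$;*

*(ii) $b(g_2)-b(g_1)\le\bar s\,(g_2-g_1)$;*

*(iii) if $b(g_1)>0$, then $b(g_2)>0$ and $1/b(g_2)\le1/b(g_1)+g_2-g_1$.*

The sample criterion has the form (2), and the finitely many points that generate its polygon converge jointly in distribution. The delta-method remainder is uniform in the weights. Lemma 1 and the continuous mapping theorem thus give, for any choice of minimizing weights,
$$
\sqrt N(\hat\mu-\mu)\to_d T=G-b_{\mathcal A}(G). \tag{3}
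$$
We call $\mathbb E T^2$ the *relative risk*. It equals one for the full model.

Lemma 1(i) bounds the relative risk by $(1+\sqrt{\bar s})^2$. This is far from the truth, because $b$ cannot stay large over a long range of $g$. To quantify this, define the convex, piecewise linear function
$$
H(u)=\max_{(a,s)\in\mathcal A}(su-a)\ge0 .
$$
Where $H$ is differentiable, let $r(u)$ be the nonnegative root of
$$
r^2+rH(u)=\max\{H'(u),0\}. \tag{4}
$$

**Theorem 1.** *(a) For almost every $(g,t)\in\mathbb R\times(0,\infty)$,*
$$
t<b(g)\iff t<r(1/t-g).
$$
*(b) For every nondecreasing $\psi\ge0$,*
$$
\int_{\mathbb R} r(u)^2\psi(r(u))\,du\le\int_0^{\sqrt{\bar s}}\Big(1+\frac{t^2}{\bar s}\Big)\psi(t)\,dt .
$$
*(c) Consequently, $\int_{\mathbb R}b(g)^2\,dg\le\frac83\sqrt{\bar s}$.*

*Equality holds in (b) and (c) when $\mathcal A$ is a segment from the origin to a point $(a_0,\bar s)$.*

A segment corresponds to averaging two models. Part (c) says that, for a given $\bar s$, more models can redistribute the squared adjustment $b^2$ over $g$ but cannot increase its total.

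## 4 The Worst-Case Risk of Focused WALS

Let $\rho_{\mathrm F}(\kappa)$ be the supremum of the relative risk of FWALS over all $k_1,k_2,Q,\Omega,\delta$ and $\mu$ for which $\Sigma$ has condition number at most $\kappa$. Let $\rho_{\mathrm{all}}(\kappa)$ be the supremum when the collection of sub-models also varies.

Homoskedasticity, $\Omega=\sigma^2Q$, is the case $\kappa=1$. For independent observations, the condition number is at most the ratio of the largest to the smallest conditional error variance.

All our lower bounds use designs with $C=I$. They therefore apply equally to all-subset averaging of the original regressors.

### 4.1 Homoskedastic Errors

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. Define
$$
f(t,\gamma)=\int_0^\infty\frac{6t\,\phi(\gamma-v)}{(1+tv)^3}\,dv-2\phi(\gamma),\qquad
\bar f(t)=\sup_{0<t'\le t,\ \gamma\in\mathbb R}f(t',\gamma),
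$$
and
$$
\underline\rho=1+\sup_{\theta\in\mathbb R}\int_0^1(1+t^2)f(t,\theta-t)\,dt,\qquad
\bar\rho=1+\int_0^1(1+t^2)\bar f(t)\,dt .
$$

**Theorem 2.** *Under Assumptions 1–3,*
$$
\underline\rho\le\rho_{\mathrm F}(1)\le\rho_{\mathrm{all}}(1)\le\bar\rho\le1+\frac{16}{9\sqrt{2\pi}}<1.71 .
$$
*The lower bound already holds with $k_1=1$ and $k_2=2$.*

The two constants integrate the same function, with the supremum taken outside or inside the integral. Section 5 evaluates them as $\underline\rho\approx1.508$ and $\bar\rho\approx1.516$. The garrote, which is the case $k_2=1$, has maximum relative risk of about 1.49. Going from two models to arbitrarily many thus raises the worst case by about two percent at most.

**Remark 2.** With fixed regressors, normal errors of known covariance and a linear focus, (3) is an exact identity in distribution. The upper bounds then hold in finite samples, for every $k_2\le N-k_1$ and every full-rank design.

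### 4.2 Minimum Coverage

For tail probabilities the worst case has a closed form.

**Theorem 3.** *Under Assumptions 1–3 and homoskedasticity, for every collection of sub-models containing the full model and every $z>0$,*
$$
\mathbb P(|T|\le z)\ge\Phi\big(\sqrt{1+z^2}\big)-\Phi(1-z).
$$
*The right side is the infimum of the left side for FWALS with $k_1=k_2=1$.*

The interval $\hat\mu\pm1.96$ full-model standard errors therefore has minimum asymptotic coverage 0.818. The smallest multiplier that guarantees 95% is 2.67, to two decimals. This interval is longer than the full-model interval, so it serves mainly as an error bound for the reported estimate. It needs no simulation and does not depend on $k_2$.

### 4.3 General Error Covariance

Under heteroskedasticity or serial correlation, $s(c)$ can exceed one, and the picture changes.

**Theorem 4.** *Under Assumptions 1–3, for all $\kappa\ge1$,*
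$$
\rho_{\mathrm{all}}(\kappa)\le1+\frac{16}{9\sqrt{2\pi}}\big(\kappa^{1/4}+\kappa^{-1/4}\big).
$$
*As $\kappa\to\infty$,*
$$
\rho_{\mathrm F}(\kappa)\sim\rho_{\mathrm{all}}(\kappa)\sim\Big(\frac{\kappa}{3\pi^2}\Big)^{1/4}.
$$
*The asymptotic value is attained with $k_1=k_2=1$ and $\delta=0$.*

The divergence is slow, but it occurs even when every sub-model is correctly specified. It is caused by sub-models with $s(c)>1$. Since $1-s(c)=\operatorname{Cov}(G,G-c^\top Y)$, their estimators are negatively correlated with the full-model estimator. This suggests minimizing (2) over
$$
\mathcal C_1=\{c\in\mathcal C:s(c)\le1\}. \tag{5}
$$
In practice, (5) requires the estimated covariance between the fixed-weight average and the full-model estimator to be nonnegative. It is one linear constraint on the weights.

**Theorem 5.** *Under Assumptions 1–3, the estimator that minimizes (2) over $\mathcal C_1$ has relative risk at most $\bar\rho$ and satisfies the inequality of Theorem 3, for every $\Omega$. Every minimizer of the true AMSE over $\mathcal C$ lies in $\mathcal C_1$. Under homoskedasticity, $\mathcal C_1=\mathcal C$.*

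**Remark 3.** Apart from its last sentence, Theorem 5 does not use the regression structure. It applies to any finite family of jointly normal estimators of a scalar, with known covariance and one unbiased member. Such limits also arise when averaging over moment conditions, as in DiTraglia (2016).

### 4.4 Comparison with Focused Model Selection

Focused selection minimizes (2) over the $2^{k_2}$ sub-models instead of their convex hull. This is the FIC without truncation of the estimated squared bias. Let $\rho_{\mathrm{sel}}(\kappa)$ be its worst-case relative risk.

**Theorem 6.** *Under Assumptions 1–3, $\rho_{\mathrm{sel}}(1)>2$, and $\rho_{\mathrm{sel}}(\kappa)$ is of exact order $\kappa^{1/2}$ as $\kappa\to\infty$.*

The protection in Theorems 2 and 4 thus comes from the convexity of the weight set. Under selection, different models can produce large adjustments on different ranges of $g$. Theorem 1(c) rules out this accumulation for averaging.

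## 5 Numerical Evaluation

Table 1 shows why the bounds in Theorem 2 are so close. Except for small $t$, the single choice $\theta=2.25$ nearly maximizes $f(t,\theta-t)$ for all $t$ at once.

**Table 1: The integrands in Theorem 2**

| $t$ | 0.05 | 0.1 | 0.2 | 0.3 | 0.5 | 0.6 | 0.75 | 1 |
|---|---|---|---|---|---|---|---|---|
| $\sup_\gamma f(t,\gamma)$ | 0.190 | 0.282 | 0.364 | 0.396 | 0.415 | 0.416 | 0.414 | 0.409 |
| $f(t,2.25-t)$ | 0.147 | 0.259 | 0.360 | 0.396 | 0.414 | 0.415 | 0.414 | 0.409 |

Integration gives $\underline\rho\approx1.508$ and $\bar\rho\approx1.516$. These decimals come from elementary quadrature without certified error bounds. No proof relies on them. In particular, the bound 1.71, which separates averaging from selection, is proved analytically.

## 6 Concluding Remarks

Focused averaging optimizes a noisy criterion over exponentially many models, yet under homoskedasticity its mean squared error exceeds that of the full model by at most about one half. Heteroskedasticity breaks this guarantee at the rate $\kappa^{1/4}$. Constraint (5) restores it without excluding the optimal weights, so we recommend imposing (5) whenever a robust covariance estimate is used.

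We have determined the minimum coverage and the heteroskedastic asymptotics exactly. We have not determined the exact value of $\rho_{\mathrm F}(1)$ within $[\underline\rho,\bar\rho]$. Our argument also relies on the bias correction in (2), and it does not cover criteria that use the uncorrected squared bias estimate.

## Appendix A

**Proof of Lemma 1.** The objective is strictly convex in $a+sg$, so $b$ is unique. Limits of minimizers are minimizers of the limiting problem, so uniqueness and compactness give continuity.

At a minimizer $(a_*,s_*)$, the first-order condition is
$$
s-b\,(a+sg)\le s_*-b^2\qquad\text{for all }(a,s)\in\mathcal A. \tag{6}
$$
Taking the origin gives $b^2\le s_*\le\bar s$, which proves (i).

For (ii), let $(a_i,s_i)$ be a minimizer at $g_i$. Put $b_i=b(g_i)$, $\Delta=g_2-g_1$ and $e_i=b_2-b_1-s_i\Delta$. Applying (6) at each $g_i$ to the other minimizer gives
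$$
b_2e_1\le s_2-s_1\le b_1e_2 . \tag{7}
$$
Suppose $b_2-b_1>\bar s\Delta$. Then $b_2>b_1$ and $e_1,e_2>0$.

- If $s_2\ge s_1$, then $b_1\ge0$ by (7), and $e_1\ge e_2$. Hence $b_2e_1>b_1e_1\ge b_1e_2$.
- If $s_2<s_1$, then $b_2<0$ by (7), and $e_1<e_2$. Hence $b_2e_1>b_2e_2>b_1e_2$.

Both cases contradict (7).

For (iii), fix $g$ and $t>0$. Let $(a_t,s_t)$ maximize
$$
s-t(a+sg)=t\,\{s(1/t-g)-a\}
$$
over $\mathcal A$, and put $\zeta=a_t+s_tg$. Then $s_t-t\zeta\ge s_*-tb$. Adding (6), evaluated at $(a_t,s_t)$, yields $(b-t)(\zeta-b)\ge0$. Therefore
$$
t<b(g)\ \Rightarrow\ \zeta>t,\qquad t>b(g)\ \Rightarrow\ \zeta<t. \tag{8}
$$

Now suppose $b_1>0$, and define $t$ by $1/t=1/b_1+\Delta$. Then $1/t-g_2=1/b_1-g_1$. By (6), $(a_1,s_1)$ is a valid choice of $(a_t,s_t)$ at $g_2$. Since $s_1\ge0$, it has $\zeta=b_1+s_1\Delta>t$. By (8), $b_2\ge t$. ∎

**Proof of Theorem 1.** (a) Put $u=1/t-g$. Outside a null set, $t\ne b(g)$ and $H$ is differentiable at $u$. The maximizer used in (8) then has $s_t=H'(u)$ and $a_t=s_tu-H(u)$, so $\zeta=H'(u)/t-H(u)$. By (8), $t<b(g)$ if and only if $t^2+tH(u)<H'(u)$. By (4), this is equivalent to $t<r(u)$.

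(b) For $h\ge0$, let $\tau(h)$ be the positive root of $\tau^2+\tau h=\bar s$. Where $H'\le0$, we have $r=0$. Where $H'>0$, the bound $H'\le\bar s$ gives $r\le\tau(H)$, and so
$$
r^2\psi(r)=H'\,\frac{r}{r+H}\,\psi(r)
\le H'\,\frac{\tau(H)}{\tau(H)+H}\,\psi(\tau(H))
=H'\,\frac{\tau(H)^2}{\bar s}\,\psi(\tau(H)).
$$
By convexity, the region where $H'>0$ is an interval, up to finitely many points, and $H$ is increasing and nonnegative on it. Hence
$$
\int r^2\psi(r)\,du\le\int_0^\infty\frac{\tau(h)^2}{\bar s}\,\psi(\tau(h))\,dh .
$$
The substitution $h=\bar s/t-t$ gives (b). Every step is an equality when $H(u)=\max\{\bar su-a_0,0\}$.

(c) The map $(g,t)\mapsto(1/t-g,t)$ preserves Lebesgue measure. By (a), and by (b) with $\psi=1$,
$$
\int_{b>0}b^2\,dg=\iint_{0<t<b(g)}2t\,dt\,dg=\int r^2\,du\le\tfrac43\sqrt{\bar s}.
$$
The reflected polygon $\mathcal A^-=\{(-a,s):(a,s)\in\mathcal A\}$ satisfies $b_{\mathcal A^-}(g)=-b_{\mathcal A}(-g)$. The same bound therefore holds on $\{b<0\}$. ∎

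**A design for the lower bounds.** Let $(e_0,\dots,e_{k_2})$ be a random vector whose second moment matrix is the identity. For nonzero numbers $\ell_0,\dots,\ell_{k_2}$, take
$$
x_1=e_0,\qquad x_{2j}=e_j-(\ell_j/\ell_0)e_0,\qquad \mu=\ell_0\beta_1 .
$$
Then $Q_{22}-Q_{21}Q_{11}^{-1}Q_{12}=I$, so $C=I$. In the orthonormal basis given by the $e_j$, we have $\ell=(\ell_0,\dots,\ell_{k_2})^\top$, and the $P_m$ are coordinate projections. The sub-model that omits the set $J$ has
$$
c^\top Y=\sum_{j\in J}(m_j+\ell_j\xi_j),\qquad m_j=\ell_j\delta_j .
$$

Any positive definite $\Sigma$ can occur. To see this, draw $e$ uniformly from an orthonormal eigenbasis of $\Sigma$, scaled by $\sqrt{k_2+1}$. Let the error be conditionally normal, with variance equal to the corresponding eigenvalue.

We may let some $\ell_j$ tend to zero with the $m_j$ held fixed. By Lemma 1, $T$ then converges almost surely and in $L^2$, so such limiting designs give valid lower bounds for the risk.

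For $k_2=1$, write $B=c^\top Y$ and $s=s(c)$ for the narrow model. If $s>0$, minimizing $\lambda^2B^2-2\lambda s$ over $\lambda\in[0,1]$ gives the garrote adjustment
$$
b=B\ \text{ if }B^2\le s,\qquad b=s/B\ \text{ otherwise}. \tag{9}
$$

**Proof of Theorem 2.** *Step 1: an identity for the risk.* Condition on $\mathcal A$, and define
$$
J(\mathcal A)=\int_{b>0}(b^2-2gb)\,\phi(g)\,dg=\iint_{0<t<b(g)}2(t-g)\phi(g)\,dt\,dg .
$$
Then $\mathbb E(T^2\mid\mathcal A)=1+J(\mathcal A)+J(\mathcal A^-)$. The double integral converges absolutely because $b$ is bounded. By Theorem 1(a),
$$
J(\mathcal A)=\int_{\mathbb R}\int_0^{r(u)}2(t+u-1/t)\,\phi(u-1/t)\,dt\,du .
$$

For $r>0$, substitute $w=1/t$ and integrate by parts, using $(u-w)\phi(u-w)=\partial_w\phi(u-w)$. The inner integral becomes
$$
6\int_{1/r}^\infty w^{-3}\phi(u-w)\,dw-2r^2\phi(u-1/r)=r^2f(r,u-1/r).
$$
The function $\bar f$ is nondecreasing. It is nonnegative because $f(t,\gamma)\to0$ as $\gamma\to\infty$. Theorem 1(b) therefore gives
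$$
J(\mathcal A)=\int_{r>0}r^2f(r,u-1/r)\,du\le\int_0^{\sqrt{\bar s}}\Big(1+\frac{t^2}{\bar s}\Big)\bar f(t)\,dt. \tag{10}
$$

*Step 2: only one sign contributes.* Under homoskedasticity, $s(c)=c^\top\ell/\|\ell\|^2\le1$ by (1), so we may take $\bar s=1$.

Suppose $b(0)\le0$. Lemma 1(iii) gives $b(g)\le0$ for $g<0$, and Lemma 1(ii) gives $b(g)\le g$ for $g>0$. Thus $b^2-2gb\le0$ wherever $b>0$, and $J(\mathcal A)\le0$. If $b(0)\ge0$, the same argument gives $J(\mathcal A^-)\le0$. In either case, (10) yields $\mathbb E(T^2\mid\mathcal A)\le\bar\rho$.

*Step 3: a closed-form bound.* We show that
$$
f(t,\gamma)\le\tfrac43\phi(0)\qquad\text{for all }t>0,\ \gamma\in\mathbb R. \tag{11}
$$
Let $V$ have density $2t(1+tv)^{-3}$ on $(0,\infty)$. This density is at most $8/(27v)$, and
$$
f(t,\gamma)=\phi(\gamma)+3\,\mathbb E\{\phi(\gamma-V)-\phi(\gamma)\}.
$$
For $\gamma\le0$, the right side is at most $\phi(0)$.

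For $\gamma>0$, the expression in braces is positive only when $V<2\gamma$. Substitute $v=\gamma(1\pm w)$ and put $q=\gamma^2/2$. Then
$$
f(t,\gamma)\le\phi(\gamma)+\frac{16}{9}\int_0^1\frac{\phi(\gamma w)-\phi(\gamma)}{1-w^2}\,dw
=\phi(0)\,e^{-q}\sum_{j\ge0}\frac{p_jq^j}{j!},
$$
where $p_0=1$ and $p_j=\frac{16}9\int_0^1(1-w^2)^{j-1}dw$ for $j\ge1$.

We have $p_1=16/9$, $p_2=32/27$, and $p_j\le128/135<1$ for $j\ge3$. Hence
$$
\frac{f(t,\gamma)}{\phi(0)}\le1+\frac79\,q\Big(1+\frac{5q}{42}\Big)e^{-q}
\le1+\frac79\,q\,e^{-37q/42}\le1+\frac{98}{111e}<\frac43 .
$$
This proves (11), and so $\bar\rho\le1+\frac{16}{9}\phi(0)$.

*Step 4: the lower bound.* In the design above, take $k_2=2$, $\Sigma=I$, $\ell\to(0,1,0)^\top$, $m_1=\theta$ and $m_2=M>0$. In the limit,
$$
\mathcal A=\operatorname{conv}\{(0,0),(\theta,1),(M,0),(\theta+M,1)\},\qquad H(u)=\max\{u-\theta,0\}.
$$
Here $r(u)=t\in(0,1)$ at $u=\theta+1/t-t$. The identity in (10) gives
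$$
J(\mathcal A)=\int_0^1(1+t^2)f(t,\theta-t)\,dt .
$$

At $g_0=-\theta-M$, the vertex $(\theta+M,1)$ attains the smallest possible value $-2$ of the objective, so $b(g_0)=0$. Lemma 1(iii), applied to $\mathcal A^-$, shows that $b\ge0$ on $[g_0,\infty)$. Since $|b|\le1$, it follows that $J(\mathcal A^-)\to0$ as $M\to\infty$. Taking the supremum over $\theta$ completes the proof. ∎

**Proof of Theorem 3.** Condition on $\mathcal A$, with $\bar s=1$. By Lemma 1, the map $g\mapsto g-b(g)$ is continuous, nondecreasing and onto. The event $|T|\le z$ is therefore $G\in[g_1,g_2]$, where $g_1=b_1-z$, $g_2=b_2+z$ and $b_i=b(g_i)$.

Suppose first that $b_1=t\in(0,1]$. Lemma 1(iii) gives $b_2>0$ and
$$
1/b_2-b_2\le2z+1/t-t.
$$
Thus $b_2\ge\nu(t)$, where $\nu(t)\in(0,t)$ solves $1/\nu-\nu=2z+1/t-t$. The conditional coverage is at least
$$
\pi(t)=\Phi(z+\nu(t))-\Phi(t-z).
$$

We have $0<\nu'=(1+t^{-2})/(1+\nu^{-2})<1$. Also, $2z=(t-\nu)(1+1/(t\nu))\ge t-\nu$, so $z+\nu\ge|t-z|$. Hence $\pi'(t)\le0$, and
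$$
\pi(t)\ge\pi(1)=\Phi\big(\sqrt{1+z^2}\big)-\Phi(1-z).
$$
The case $b_2<0$ follows by reflection. In the remaining case, $b_1\le0\le b_2$, the coverage is at least $\Phi(z)-\Phi(-z)=\pi(0+)\ge\pi(1)$.

For sharpness, take $k_2=1$, $\Sigma=I$, $\ell\to(0,1)^\top$ and $m_1=\theta>z$. Then (9) applies with $s=1$ and $B=G+\theta$. The limiting law of $T$ has its only atom at $-\theta$, so the coverage probabilities converge.

In the limit, $|T|\le z$ holds exactly when $B>1$ and $\theta-z\le B-1/B\le\theta+z$. As $\theta\downarrow z$, the probability of this event tends to $\mathbb P(1-z\le G\le\sqrt{1+z^2})$. ∎

**Proof of Theorem 4.** *The bound for every $\kappa$.* The Kantorovich inequality states that
$$
\|\ell\|\,\|\Sigma\ell\|\le\frac{\kappa+1}{2\sqrt\kappa}\,\ell^\top\Sigma\ell .
$$
Together with (1), it gives
$$
s(c)\le\frac12+\frac{\kappa+1}{4\sqrt\kappa}=\frac{(\kappa^{1/4}+\kappa^{-1/4})^2}{4}. \tag{12}
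$$
By (10) and (11), each of $J(\mathcal A)$ and $J(\mathcal A^-)$ is at most $\frac{16}9\phi(0)\sqrt{\bar s}$. This proves the first claim.

*The asymptotic upper bound.* Rescaling $Y$ and $\ell$ by reciprocal factors changes nothing, so assume $I\preceq\Sigma\preceq\kappa I$. Put
$$
\alpha=\|\ell\|^2\le1,\qquad d=(\Sigma-I)\ell,\qquad \tilde s(c)=c^\top d=s(c)-c^\top\ell .
$$
Let $c_*$ minimize (2), and let $\tilde c$ minimize (2) with $\tilde s$ in place of $s$. Write $b=c_*^\top Y$ and $\tilde b=\tilde c^\top Y$. Adding the two first-order conditions and using (1) gives
$$
(b-\tilde b)^2\le(c_*-\tilde c)^\top\ell\le1 .
$$
Hence $(\mathbb ET^2)^{1/2}\le2+(\mathbb E\tilde b^2)^{1/2}$. If $d=0$, then $\tilde b=0$.

Otherwise, put $\omega^2=d^\top\Sigma^{-1}d$ and $\tilde G=d^\top\Sigma^{-1}\xi/\omega^2$. Then $\tilde G\sim\mathrm N(0,\omega^{-2})$ is independent of $\xi-d\tilde G$. We can therefore write $c^\top Y=\tilde a(c)+\tilde s(c)\tilde G$, with $\tilde a$ independent of $\tilde G$. The eigenvalue bounds and (1) give
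$$
\omega^2\le\ell^\top(\Sigma-I)\ell=1-\alpha,\qquad\|d\|^2\le\kappa(1-\alpha),\qquad
\tilde s(c)\le\tfrac12\Big(1+\sqrt{\kappa\alpha(1-\alpha)}\Big).
$$

The density of $\tilde G$ is at most $\omega\phi(0)$. Apply Theorem 1(c) conditionally on $\tilde a$, and use $\alpha(1-\alpha)^3\le27/256$:
$$
\mathbb E\tilde b^2\le\frac{8\phi(0)}{3\sqrt2}\Big(1+\{\kappa\alpha(1-\alpha)^3\}^{1/4}\Big)
\le1+\Big(\frac{\kappa}{3\pi^2}\Big)^{1/4}.
$$

*The asymptotic lower bound.* Take $k_2=1$ and $\delta=0$. Let $\Sigma$ have eigenvalues $1$ and $\kappa$ on $v_1=(1,1)^\top/\sqrt2$ and $v_2=(-1,1)^\top/\sqrt2$. For $\kappa>3$, set
$$
\ell=\tfrac12v_1+\tfrac12\sqrt{3/\kappa}\;v_2 .
$$
Both coordinates of $\ell$ are nonzero, and $\ell^\top\Sigma\ell=1$.

The narrow model has $c=\frac14(1+\sqrt{3/\kappa})(v_1+v_2)$. Thus $s\sim\sqrt{3\kappa}/8$, and $B$ is centered normal with standard deviation $\sigma_B\sim\sqrt\kappa/4$. Since $\sqrt s/\sigma_B\to0$, (9) and dominated convergence give
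$$
\mathbb Eb^2=\frac{s^{3/2}}{\sigma_B}\int_{\mathbb R}\min(w^2,w^{-2})\,\phi\Big(\frac{w\sqrt s}{\sigma_B}\Big)dw
\sim\frac83\,\phi(0)\,\frac{s^{3/2}}{\sigma_B}\sim\Big(\frac{\kappa}{3\pi^2}\Big)^{1/4}.
$$
Finally, $(\mathbb ET^2)^{1/2}\ge(\mathbb Eb^2)^{1/2}-1$. ∎

**Proof of Theorem 5.** The constrained polygon is $\mathcal A\cap\{s\le1\}$. It is independent of $G$ and contains the origin. It depends continuously on $\mathcal A$, because the origin satisfies the constraint strictly. Thus (3) holds with this polygon. The risk bound in Theorem 2 and the coverage bound in Theorem 3 used homoskedasticity only to obtain $\bar s=1$, so both apply.

The true AMSE at $c$ is $(1-s(c))^2+\mathbb E\,a(c)^2$. If $s(c)>1$, the point $c/s(c)$ belongs to $\mathcal C_1$ and has the strictly smaller AMSE $\mathbb E\,a(c)^2/s(c)^2$. The last claim follows from (1). ∎

**Proof of Theorem 6.** Comparison with the full model shows that the selected adjustment $b$ satisfies $b^2\le2\bar s$. By (12), $\rho_{\mathrm{sel}}(\kappa)=O(\kappa^{1/2})$. In the limiting designs below, all minimizing sub-models almost surely give the same $b$. The risks therefore converge by dominated convergence.

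For $\kappa=1$, take $\ell\to(0,1,0)^\top$, $m_1=\sqrt2$ and $m_2=-2\sqrt2$. The four sub-models give the points $(0,0)$, $(-2\sqrt2,0)$ and $(\pm\sqrt2,1)$.

- If $0<|G|<2\sqrt2$, one of the last two is selected, and $T^2=2$.
- If $|G|>2\sqrt2$, the full model is selected, and $T^2=G^2>8$.

Hence $\mathbb ET^2>2$.

For large $\kappa$, start from the lower-bound design in the proof of Theorem 4, and put $L=\sqrt{8s}$. Add auxiliary regressors with $\ell_j\to0$ and with values $m_j=\pm2^iL$ for $0\le i<n$. Extend $\Sigma$ by an identity block.

Sub-models that keep the first auxiliary regressor have criterion (2) at least one. Those that omit it have adjustments $B+jL$, $|j|<2^n$, and have criterion below one exactly when $|B+jL|<L/2$. As $n\to\infty$, the selected $b$ therefore converges almost surely to the residue of $B$ modulo $L$ in $(-L/2,L/2)$.

Using $w^2\ge2(1-\cos w)$, this residue satisfies
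$$
\mathbb Eb^2\ge\frac{L^2}{2\pi^2}\Big(1-\mathbb E\cos\frac{2\pi B}{L}\Big)
=\frac{4s}{\pi^2}\Big(1-e^{-2\pi^2\sigma_B^2/L^2}\Big).
$$
Since $s\sim\sqrt{3\kappa}/8$ and $\sigma_B/L\to\infty$, the right side is of order $\kappa^{1/2}$. The triangle inequality gives the same order for $\mathbb ET^2$. ∎
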